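# Sharp Constants for Locally Private Mean Estimation with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the leading constant of the minimax error for estimating a heavy-tailed mean under local differential privacy. The data are i.i.d., their mean $\mu$ lies in a known bounded interval, and $\mathbb E|X_1-\mu|^{1+\varepsilon}\le\upsilon_\varepsilon$ for known $\varepsilon\in(0,1]$ and $\upsilon_\varepsilon$. Fix a privacy level $\alpha>0$ and $\delta\le1/2$. As $n\to\infty$, the smallest error that is exceeded with probability at most $\delta/2$ on each side is asymptotic to

$$\upsilon_\varepsilon^{\frac1{1+\varepsilon}}\Big(\frac{2z}{\sqrt{nI_\alpha}}\Big)^{\frac{\varepsilon}{1+\varepsilon}},\qquad I_\alpha=(e^\alpha-1)^2\max\Big\{\frac1{e^\alpha},\frac2{e^\alpha+2}\Big\},$$

where $z$ is the upper $\delta/2$ normal quantile. The lower bound covers fully interactive protocols, and a non-interactive protocol with two-bit messages attains it. A version of the formula holds for general convex moment constraints of superlinear growth.

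For sequential protocols with approximate privacy, we find the constant as $\delta\to0$, under an explicit growth condition on the parameters. It passes continuously from the constant above to that of the Catoni estimator of Bhatt et al. (2022). Finally, when $\varepsilon<1$, $\delta\to0$ and $\log(1/\delta)=o(n)$, pure local privacy permits the non-private constant if and only if $e^\alpha\log(1/\delta)/n\to\infty$.

## 1. Introduction

Confidence bounds for a mean determine how much data a survey, an A/B test or a bandit algorithm must collect. Such data are often both heavy-tailed and sensitive. The basic question is how small an error $\varrho$ can be guaranteed with confidence $1-\delta$ when each of $n$ users must privatize their observation before releasing it.

### 1.1. Heavy-tailed Estimators

Write $p=1+\varepsilon$ and $q=p/\varepsilon$. Without privacy, Bhatt et al. (2022) extend the M-estimator of Catoni (2012) and obtain the error

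$$(1+o(1))\,L_\varepsilon\,\upsilon_\varepsilon^{1/p}\Big(\frac{\log(2/\delta)}n\Big)^{1/q},\qquad L_\varepsilon=(1+\varepsilon)^{\frac12}(1-\varepsilon)^{\frac1{1+\varepsilon}-\frac12},\tag{1}$$

with $L_1=\sqrt2$. In their Appendix B, a trusted curator adds noise to the estimate, and the privacy guarantee is averaged over i.i.d. datasets. They close by asking whether the samples can instead be privatized one at a time, and whether dependence can be allowed.

We answer the first question with sharp constants. Our main upper bound also allows martingale dependence.

### 1.2. Locally Private Estimators

User $i$ holds $X_i$. A *protocol* has finitely many rounds. In each round, a user selected from the public transcript appends a message. The message is drawn from a Markov kernel that depends only on the transcript and that user's value. Messages lie in standard Borel spaces, public coins are allowed, and $\widehat\mu$ is a possibly randomized function of the final transcript.

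Let $M_x$ be the law of the transcript on input $x\in\mathbb R^n$.

- A protocol is *$\alpha$-private* if $M_x(S)\le e^\alpha M_{x'}(S)$ for all events $S$ and all $x,x'$ that differ in one coordinate. Users may speak repeatedly, so this is the fully interactive model.
- It is *sequential and $(\alpha,\gamma)$-private* if the users speak once each, in order, and every kernel satisfies $Q(S\mid x)\le e^\alpha Q(S\mid x')+\gamma$ for all $S,x,x'$ and every past transcript.
- It is *non-interactive* if every user applies one fixed kernel once.

Fix $R>0$ and a convex, strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi(x)/x\to\infty$. Let

$$\mathcal P_\phi=\{P:\ |\mu|\le R,\ \mathbb E_P\,\phi(|X-\mu|)\le1\}.$$

The *moment class* is the case $\phi(x)=x^p/\upsilon_\varepsilon$. We require

$$\sup_{P\in\mathcal P_\phi}\max\big\{\mathbb P(\widehat\mu-\mu>\varrho),\ \mathbb P(\widehat\mu-\mu<-\varrho)\big\}\le\delta/2.\tag{2}$$

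Let $\varrho_n(\alpha,\delta)$ be the infimum of the $\varrho$ for which some $\alpha$-private protocol satisfies (2). Define $\varrho_n^{\rm seq}(\alpha,\gamma,\delta)$ in the same way for sequential $(\alpha,\gamma)$-private protocols.

The parameters $\alpha,\gamma,\delta$ may depend on $n$, and $\sim$ means that the ratio tends to one. With $\bar\Phi$ the standard normal upper tail, we use

$$K=e^\alpha,\qquad I=I_\alpha,\qquad z=\bar\Phi^{-1}(\delta/2),\qquad t=\log(2/\delta)/n.$$

### 1.3. Main Contributions

(i) We prove that $\varrho_n(\alpha,\delta)\sim\tau\phi^{-1}(1/\tau)$, where $\tau=2z/\sqrt{nI}$ (Theorem 3.2). This holds for every $\phi$ as above and all fixed $\alpha>0$ and $\delta\le1/2$. For the moment class, it holds whenever $\delta\le 1/2$ and $K\tau\to0$. In these regimes, interaction brings no first-order gain.

(ii) For the moment class and $\delta\to0$, we determine $\varrho_n^{\rm seq}$ to first order under the corresponding growth condition (Theorem 4.1). The optimal protocol privatizes the clipped observation and applies a Catoni-type influence function to the excess. The bound (1), with a matching lower bound, is one endpoint of this result.

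(iii) For $\varepsilon<1$, $\delta\to0$ and $t\to0$, we show that (1) is attainable under pure local privacy exactly when $Kt\to\infty$ (Theorem 5.1).

### 1.4. Overview of Previous Work

The constant $L_\varepsilon$ also arises from the influence function of Lee et al. (2020). It was proved optimal by van Parys and Zwart (2026), who study general moment constraints without privacy and find least favorable laws with three atoms. They use a criterion of the form (2), as did Huber (1968).

The closest private result is due to Duchi et al. (2018). For sequential protocols and $\alpha\le1$, they obtain the rate $(n\alpha^2)^{-1/(2q)}$ in root mean square, up to constants. Rohde and Steinberger (2020) express such rates through a total variation modulus, and Li et al. (2023) treat central moments and contamination. Duchi and Rogers (2019) and Joseph et al. (2019) prove lower bounds under full interaction, again up to constants.

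Sharp results are known for other local problems. These include finite alphabets (Ye and Barg, 2019), regular parametric models (Steinberger, 2024), and unbiased non-interactive averaging of unit vectors (Asi et al., 2022). We are not aware of a sharp constant for an unbounded moment class. Bun et al. (2018) convert approximate local privacy to pure privacy when $\gamma$ is well below $1/n$. Pensia et al. (2023) study how large $e^\alpha$ must be for a private test to match the non-private sample size up to constants.

Several of our tools are borrowed. Balancing worst-case bias against normal fluctuations follows Donoho (1994). Lemma 3.1 solves a case of the linear program of Kairouz et al. (2016), and our randomizers belong to their extremal family. Zhao et al. (2021) give a three-output randomizer for bounded data whose form, like ours, changes at $\alpha=\log2$. The product form of a transcript law is standard in communication complexity (Bar-Yossef et al., 2004). We combine it with the complex products of McLeish (1974).

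## 2. Key Ideas from the Non-Private Case (Bhatt et al., 2022)

We use three facts.

(`Fact 1`) Theorem 3.2 of Bhatt et al. (2022) implies the following. For $\varepsilon\in(0,1]$ and $\eta>0$ there is a constant $C(\varepsilon,\eta)$ with this property. Given $m\ge C(\varepsilon,\eta)\log(2/\delta')$ i.i.d. observations whose $p$-th central moment is at most a known $\upsilon$, their estimator has error at most

$$(1+\eta)L_\varepsilon\upsilon^{1/p}\big(\log(2/\delta')/m\big)^{1/q}$$

with probability at least $1-\delta'$.

(`Fact 2`) That proof uses an influence function $\psi$ for which $e^{\pm\psi(u)}$ is at most $1\pm u$ plus a remainder controlled by $|u|^p$. The choice $\psi=\operatorname{arsinh}$ gives an explicit remainder:

$$e^{\pm\operatorname{arsinh}u}=1\pm u+\big(\sqrt{1+u^2}-1\big).$$

(`Fact 3`) Suppose that $P_\pm\in\mathcal P_\phi$ have means $\pm m$ and induce transcript laws $M_\pm$. If

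$$\operatorname{Aff}(M_+,M_-):=\int\min(dM_+,dM_-)>\delta,$$

then (2) forces $\varrho\ge m$. Indeed, $\varrho<m$ would give $M_+(\widehat\mu\le0)+M_-(\widehat\mu>0)\le\delta$.

## 3. A Locally Private Estimator for Heavy Tails

Let $[x]_B$ denote $x$ clipped to $[-B,B]$. The optimal $B$ grows with $n$, so almost every observation is close to zero on the scale of $B$. A good randomizer should therefore be unbiased for $[x]_B$ and have the least possible noise *at the input zero*. This leads to a problem on three inputs, in which $u^\pm$ are the likelihood ratios of the two extreme inputs against zero.

**Lemma 3.1.** *Let $j=\max\{1/K,2/(K+2)\}$ and $\kappa=(K-1)(1-j)$. On the set*

$$\mathcal H=\{(u^+,u^-):\max(1,u^+,u^-)\le K\min(1,u^+,u^-)\},$$

*we have*

$$(u^+-u^-)^2\le A(u):=I+\kappa(u^++u^--2).$$

Integrating shows that a private kernel with densities $f_0,f_\pm$ satisfies $\int(f_+-f_-)^2/f_0\le I$. Algorithm 1 attains equality.

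**Algorithm 1** Three-point randomizer

1. **Input:** $x$, $B$, $K=e^\alpha>1$.
2. Set $T=\operatorname{sign}(x)$ with probability $\min\{|x|/B,1\}$, and $T=0$ otherwise.
3. If $K\ge2$, let $Y=T$ with probability $K/(K+2)$. Let $Y$ equal each other element of $\{-1,0,1\}$ with probability $1/(K+2)$. Set $Z=B(K+2)Y/(K-1)$.
4. If $K<2$, draw $Y$ from the table below, with entries divided by $2(K+1)$. Set $Z=2BY/(K-1)$.
5. **Output:** $Z$.

| | $Y=K$ | $Y=1$ | $Y=-1$ | $Y=-K$ |
|---|---|---|---|---|
| $T=1$ | $K$ | $K$ | $1$ | $1$ |
| $T=0$ | $1$ | $K$ | $K$ | $1$ |
| $T=-1$ | $1$ | $1$ | $K$ | $K$ |

Both branches are $\alpha$-private, and direct calculation gives

$$\mathbb E[Z\mid x]=[x]_B,\qquad \mathbb E[Z^2\mid T=0]=\sigma^2:=4B^2/I.\tag{3}$$

**Theorem 3.2** (Main Result)**.** *Let $\alpha>0$, $\delta\in(0,1/2]$ and $\tau=2z/\sqrt{nI}$. Suppose that $K\tau\to0$. Suppose also that either $\alpha$ is bounded or $\phi(x)/x^2$ is non-increasing. Then*

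$$\varrho_n(\alpha,\delta)\sim\tau\,\phi^{-1}(1/\tau).\tag{4}$$

*Non-interactive protocols attain (4). For bounded $\alpha$, it suffices to average the outputs of Algorithm 1 with a suitable $B$.*

For the moment class, the right side of (4) is $\upsilon_\varepsilon^{1/p}\tau^{1/q}$. For the sub-Gaussian constraint $\phi(x)=e^{x^2}-1$, with $\alpha$ and $\delta$ fixed, it is asymptotic to $z\sqrt{2\log n/(nI)}$.

To first order, $\tau\phi^{-1}(1/\tau)$ is the largest contribution that an event of probability $\tau$ can make to the centered mean. Local privacy thus costs as much as losing the most influential $\tau$-fraction of the population.

The main difficulty in the lower bound is that interaction makes the users' likelihood ratios dependent. We show that affine functions of these ratios still multiply in expectation. Since the majorant in Lemma 3.1 is affine, this suffices to compare any protocol with a Gaussian shift experiment.

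**Remark 1.** Consider instead the two-sided requirement $\mathbb P(|\widehat\mu-\mu|>\varrho)\le\delta$. Its optimum lies between $\varrho_n(\alpha,2\delta)$ and $\varrho_n(\alpha,\delta)$, so (4) is unchanged when $\delta\to0$.

For the moment class and fixed $\delta\le1/4$, the two-sided optimum lies asymptotically between the values of (4) at $z_1$ and $z_2$, where

$$\bar\Phi(z_1)=\delta=\bar\Phi(z_2)+\bar\Phi((2q-1)z_2).$$

At $\delta=0.05$, these two numbers differ by less than $10^{-5}$.

### 3.1. Comparison with known randomizers

The sample size in our upper bound is proportional to $\mathbb E[Z^2\mid x=0]/B^2$. The table compares this quantity for Laplace noise, the two-output randomizer of Duchi et al. (2018), and Algorithm 1.

| Randomizer | Formula | $\alpha=0.5$ | $\alpha=1$ | $\alpha=2$ | $\alpha=4$ |
|---|---|---|---|---|---|
| Laplace | $8/\alpha^2$ | 32 | 8 | 2 | 0.5 |
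| Two-output | $(K+1)^2/(K-1)^2$ | 16.67 | 4.68 | 1.72 | 1.08 |
| Algorithm 1 | $4/I$ | 15.67 | 3.20 | 0.46 | 0.039 |

### 3.2. Growing $\alpha$

When $\alpha\to\infty$, rounding to three points can add more noise than privacy requires. We then use a finer *grid randomizer*.

Take a symmetric set $\mathcal G\subset[-B,B]$ of $k$ points that contains $\pm B$. Round $[x]_B$ without bias to one of its two neighbors in $\mathcal G$, and call the result $\widetilde X$. With probability $\pi=(K-1)/(K+k-1)$ set $Y=\widetilde X$, and otherwise draw $Y$ uniformly from $\mathcal G$. Publish $Z=Y/\pi$.

The second step is $k$-ary randomized response, so the kernel is $\alpha$-private. It also satisfies $\mathbb E[Z\mid x]=[x]_B$.

**Lemma 3.3.** *Suppose that $B\to\infty$ and*

$$\chi:=K\sup_{P\in\mathcal P_\phi}\mathbb E\min\{X^2/B^2,1\}\to0.$$

*If $\alpha>0$ is bounded, use Algorithm 1. If $\alpha\to\infty$, use the grid $\{0\}\cup\{\pm B\chi^{l/2}:0\le l\le\lceil\alpha\rceil\}$. Then $Z^2\le2K\sigma^2$ for large $n$, and $\mathbb EZ^2\sim\operatorname{Var}Z\sim\sigma^2$ uniformly over $\mathcal P_\phi$.*

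## 4. Approximate Privacy and Catoni's Estimator

An additive slack $\gamma$ lets a user occasionally disclose an outlier. Define

$$C_\omega(a,b)=\omega(\sqrt a-\sqrt b)^2+(1-\omega)(a-b)^2,$$

$$\Lambda(\omega)=\sup\Big\{\frac{a-b}{(a+b)^{1/p}}:\ a>b>0,\ C_\omega(a,b)\le1\Big\},\qquad\omega\in[0,1].$$

**Theorem 4.1.** *Consider the moment class with $\varepsilon\in(0,1]$. Let $\alpha\ge0$ and $\gamma\in[0,1]$, not both zero, and let $\delta\to0$. Define $s>0$ and $\omega_n\in[0,1]$ by*

$$\gamma s+Is^2/8=t,\qquad\omega_n=\gamma s/t.$$

*If $Ks\to0$, then*

$$\varrho_n^{\rm seq}(\alpha,\gamma,\delta)\sim\Lambda(\omega_n)\,\upsilon_\varepsilon^{1/p}s^{1/q},\tag{5}$$

*and non-interactive protocols attain (5). The function $\Lambda$ is continuous, with $\Lambda(0)=1$ and $\Lambda(1)=L_\varepsilon$.*

Since $\omega_n^2/(1-\omega_n)=8\gamma^2/(It)$, there are three regimes.

- If $\gamma\ll\sqrt{It}$, the slack has no first-order effect.
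- If $\gamma\gg\sqrt{It}$, it is optimal to disclose a random $\gamma$-fraction of the sample and apply `Fact 1`.
- If $\gamma\asymp\sqrt{It}$, the optimal protocol combines the two sources of information.

In the last regime, each user publishes

$$W=Z+\frac{\xi}{\theta}\operatorname{arsinh}\Big(\frac{\theta\,(X-[X]_B)}{\gamma}\Big),\tag{6}$$

where $\xi$ is an independent Bernoulli$(\gamma)$ variable. The estimate is the average of the messages. The next lemma supplies the tuning. It plays the part that Lemma 3.1 of Bhatt et al. (2022) plays without privacy.

**Lemma 4.2.** *For $\varepsilon\in(0,1]$ and $\omega\in(0,1)$ there are $\lambda,h,c>0$ such that*

$$\sqrt{\omega^2+u^2}-\omega\le c\Big(\frac{u+h}\lambda\Big)^p\quad\text{for all }u\ge0,\tag{7}$$

$$\frac1\lambda\Big(1+c+\frac{h^2}{4(1-\omega)}\Big)\le\Lambda(\omega).\tag{8}$$

## 5. When Local Privacy is Free

**Theorem 5.1.** *Consider the moment class with $\varepsilon\in(0,1)$. Let $\delta\to0$ and $t\to0$. Then*

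$$\varrho_n(\alpha,\delta)\sim L_\varepsilon\upsilon_\varepsilon^{1/p}t^{1/q}\quad\text{if and only if}\quad e^\alpha t\to\infty.$$

For sufficiency, we apply the estimator of Bhatt et al. (2022) to the outputs of a grid randomizer. For necessity, we show that privacy makes a fraction of order $1/K$ of ordinary observations look like outliers. These apparent outliers use none of the moment budget, so the true ones can lie farther out.

## 6. Extension to non-i.i.d

The privacy guarantees above hold for every dataset. The main accuracy guarantee also tolerates dependence.

**Proposition 6.1.** *Let $(X_i)$ be adapted to $(\mathcal F_i)$, with $\mathbb E[X_i\mid\mathcal F_{i-1}]=\mu\in[-R,R]$ and $\mathbb E[\phi(|X_i-\mu|)\mid\mathcal F_{i-1}]\le1$. Suppose that the users' coins are independent of $\mathcal F_n$. Under the conditions of Theorem 3.2, its non-interactive upper bound holds uniformly over all such processes.*

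## 7. Conclusion & Future Work

In the range of Theorem 3.2, the privacy level affects the optimal error only through the number $I_\alpha$. Approximate privacy connects this error continuously to the non-private Catoni bound.

Some cases remain open. When $\varepsilon<1$ and $e^\alpha\asymp n/\log(1/\delta)$, we show that the high-confidence constant exceeds $L_\varepsilon$ but do not identify it. Our lower bound for $\gamma>0$ covers only sequential protocols. We also do not treat squared error, vector observations, or an unknown moment bound.

## References

H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. In *ICML*, 2022.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

S. Bhatt, G. Fang, P. Li, and G. Samorodnitsky. Nearly optimal Catoni's M-estimator for infinite variance. In *ICML*, 2022.

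M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.*, 2018.

J. C. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

P. J. Huber. Robust confidence limits. *Z. Wahrsch. Verw. Gebiete*, 1968.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

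P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.*, 2016.

K. Lee, H. Yang, S. Lim, and S. Oh. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. In *NeurIPS*, 2020.

M. Li, T. B. Berrett, and Y. Yu. On robustness and local differential privacy. *Ann. Statist.*, 2023.

D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.*, 1974.

A. Pensia, A. R. Asadi, V. Jog, and P.-L. Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. In *COLT*, 2023.

A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 2020.

L. Steinberger. Efficiency in local differential privacy. *Ann. Statist.*, 2024.

B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

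M. Ye and A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electron. J. Statist.*, 2019.

Y. Zhao et al. Local differential privacy-based federated learning for Internet of Things. *IEEE Internet Things J.*, 2021.

## A. Proofs

The theorems concern limits of numerical sequences, so we may pass to subsequences. We therefore assume that $\alpha$ is bounded or tends to infinity, that $z$ converges in $(0,\infty]$, and that $\omega_n\to\omega$. For the moment class, we rescale so that $\upsilon_\varepsilon=1$.

We repeatedly use $I\le2(K-1)^2/K\le2K$. We also use $z^2\sim2\log(2/\delta)$ when $\delta\to0$.

**Proof of Lemma 3.1**

The left side is convex and the right side is affine, so it suffices to check the vertices of $\mathcal H$. Up to symmetry, these are $(K,1)$, $(K,K)$, $(1,1/K)$ and $(1/K,1/K)$. Recall that $I=(K-1)^2j$.

- At $(K,1)$ there is equality.
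- At $(K,K)$ the inequality holds because $\kappa\ge0$.
- At $(1,1/K)$ it follows from $K^{-2}\le j-(1-j)/K$, which is equivalent to $j\ge1/K$.
- At $(1/K,1/K)$ it follows from $j\ge2(1-j)/K$, which is equivalent to $j\ge2/(K+2)$. □

**Proof of Lemma 3.3**

We have $\sigma^2\ge2KB^2/(K-1)^2\ge2B^2/K$. Hence $(\mathbb EZ)^2\le\chi B^2/K=o(\sigma^2)$, and it suffices to treat $Z^2$ and $\mathbb EZ^2$.

For Algorithm 1, $|Z|\le2KB/(K-1)$, so $Z^2\le2K\sigma^2$. Also $\mathbb P(T\ne0)\le(R+\phi^{-1}(1))/B\to0$. Since $K$ is bounded, (3) gives $\mathbb EZ^2\sim\sigma^2$.

For the grid randomizer, $k=O(\log K)$, so $\pi\to1$. Thus $Z^2\le4B^2\le2K\sigma^2$ eventually. Put $J=\lceil\alpha\rceil$. In the two innermost cells, $\widetilde X^2\le B^2\chi^J$. In every other cell, $|\widetilde X|\le\chi^{-1/2}|[X]_B|$ and $\mathbb E[|\widetilde X|\mid X]=|[X]_B|$. Therefore

$$\mathbb E\widetilde X^2\le(\chi^{1/2}+K\chi^J)B^2/K=o(B^2/K).$$

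Since $\sum_{y\in\mathcal G}y^2\sim2B^2$ and $I\sim2K$,

$$\mathbb EZ^2=\pi^{-2}\Big(\pi\,\mathbb E\widetilde X^2+\frac{\sum_{y\in\mathcal G}y^2}{K+k-1}\Big)\sim\frac{2B^2}K\sim\sigma^2.\qquad\square$$

The lower bounds under pure privacy rest on the following lemma.

**Lemma A.1.** *Restrict the inputs of an $\alpha$-private protocol to three values labelled $0,+,-$. Let $M_0$ be the transcript law when all inputs are $0$. There are functions $u_i=(u_i^+,u_i^-)$ of the transcript, lying in $\mathcal H$ almost surely, such that $dM_x/dM_0=\prod_{i:x_i\ne0}u_i^{x_i}$. For all complex-valued affine functions $A_1,\dots,A_n$,*

$$\mathbb E_0\prod_{i=1}^nA_i(u_i)=\prod_{i=1}^nA_i(1,1).\tag{9}$$

*Proof.* Replace each kernel by the average of its three versions. The resulting transcript law dominates every $M_x$, and the density of $M_x$ is a product over rounds. Grouping the factors by speaker writes this density as $\prod_if_i(x_i)$, where each $f_i(x_i)$ is a function of the transcript.

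By privacy, all the $M_x$ are equivalent. Put $u_i^\pm=f_i(\pm)/f_i(0)$. Privacy in coordinate $i$, with the other inputs equal to $0$, gives $u_i\in\mathcal H$.

For (9), expand the product. Each monomial is a density $dM_x/dM_0$ and so has mean one. □

**Proof of Theorem 3.2**

Fix $\eta\in(0,1)$ and put $x_\tau=\phi^{-1}(1/\tau)$. Then $x_\tau\to\infty$ and $\tau x_\tau=x_\tau/\phi(x_\tau)\to0$.

*Upper bound.* Let $g$ be the right derivative of $\phi$ at $x_\tau$, and let $B_0=x_\tau-1/(\tau g)$. Convexity gives $B_0\ge0$ and $\phi(y)\ge g(y-B_0)_+$.

Take $B=B_0+\eta x_\tau$, which eventually exceeds $B_0+R$. Then

$$|\mathbb E[X]_B-\mu|\le\mathbb E(|X-\mu|-B_0)_+\le1/g.\tag{10}$$

We check that $\chi\to0$. For bounded $\alpha$, this follows from $\min\{y^2,1\}\le|y|$. If $\phi(x)/x^2$ is non-increasing, then $\min\{y^2/B^2,1\}\le\phi(|y|)/\phi(B)$ and $\phi(B)\ge\eta^2/\tau$. Consequently,

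$$\chi\le2(1+\phi(R))K\tau/\eta^2\to0.$$

Let $\bar Z$ be the average of the messages from Lemma 3.3. Note that $z\sigma/\sqrt n=\tau B$ and $z^2K/n\le(K\tau)^2/2\to0$. We claim that eventually, uniformly over the class,

$$\mathbb P\big(\pm(\bar Z-\mathbb EZ)>(1+\eta)\tau B\big)\le\bar\Phi(z)=\delta/2.\tag{11}$$

If $z$ has a finite limit, the Berry–Esseen error is $O(\sqrt{K/n})\to0$. The left side of (11) is then $\bar\Phi((1+\eta)z)+o(1)$. If $z\to\infty$, Bernstein's inequality bounds the left side by $\exp\{-(1+\eta)^2(1-o(1))z^2/2\}$. Both cases give (11).

Since $1/g+\tau B_0=\tau x_\tau$, (10) and (11) show that (2) holds with

$$\varrho=1/g+(1+\eta)\tau B\le(1+\eta)^2\tau x_\tau.$$

*Lower bound.* Put $w=(1-\eta)\tau$. Let $P_\pm$ have mass $w$ at $\pm x_\tau$ and the rest at $0$. Their means are $\pm wx_\tau$, which tend to zero, and

$$\mathbb E\phi(|X-\mu|)\le w/\tau+\phi(wx_\tau)=1-\eta+o(1).$$

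Thus $P_\pm\in\mathcal P_\phi$ eventually. By `Fact 3`, it suffices to show that $\operatorname{Aff}(M_+,M_-)>\delta$ eventually, along any sequence of $\alpha$-private protocols.

Let $M_c$ be the transcript law for i.i.d. inputs from $(P_++P_-)/2$. By Lemma A.1,

$$\frac{dM_c}{dM_0}=\prod_id_i,\qquad d_i=1-w+\tfrac w2(u_i^++u_i^-)\ge1-w,$$

$$\frac{dM_\pm}{dM_c}=\prod_i(1\pm\Delta_i),\qquad\Delta_i=\frac{w(u_i^+-u_i^-)}{2d_i}.$$

Equation (9) becomes

$$\mathbb E_c\prod_i\frac{A_i(u_i)}{d_i}=\prod_iA_i(1,1).\tag{12}$$

Taking $A_i(u_i)=d_i$ deletes a factor, so (12) also holds for products over subsets.

With $A$ from Lemma 3.1, put

$$U_i=\frac{w^2A(u_i)}{4(1-w)d_i}\ge\Delta_i^2,\qquad\zeta^2=\mathbb E_c\sum_iU_i=\frac{(1-\eta)^2z^2}{1-w}.$$

Since $A\le3K^2$ on $\mathcal H$, all the $U_i$ are bounded by a deterministic $o(1)$.

Let $S=\sum_i\Delta_i$ and $V=\sum_i\Delta_i^2$. By (12), the $\Delta_i$ are centered and uncorrelated. Hence $\mathbb E_cS^2=\mathbb E_cV\le\zeta^2$. Expanding $\log(1\pm\Delta_i)$ gives, with a deterministic $o(1)$,

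$$\operatorname{Aff}(M_+,M_-)\ge\mathbb E_c\exp\{-|S|-(1+o(1))V/2\}.\tag{13}$$

If $z\to\infty$, Jensen's inequality bounds (13) below by $\exp\{-\zeta-(1+o(1))\zeta^2/2\}$. This eventually exceeds $\delta$.

Now let $z\to z_\infty<\infty$, so that $\zeta\to\zeta_\infty=(1-\eta)z_\infty$. By (12), the $U_i$ are uncorrelated, so $\operatorname{Var}_c\sum_iU_i\le o(1)\zeta^2\to0$. Along a subsequence, $(S,V)$ therefore converges in law to a pair $(S_\infty,V_\infty)$ with $V_\infty\le\zeta_\infty^2$.

For real $\theta$, let $\Pi=\prod_i(1+\mathrm i\theta\Delta_i)$. By (12),

$$\mathbb E_c\Pi=1,\qquad\mathbb E_c|\Pi|^2\le\mathbb E_c\prod_i(1+\theta^2U_i)\le e^{\theta^2\zeta^2}.$$

Also $\Pi=\exp\{\mathrm i\theta S+\theta^2V/2+o(1)V\}$. Uniform integrability yields

$$\mathbb E\exp\{\mathrm i\theta S_\infty+\theta^2V_\infty/2\}=1.$$

Let $N$ be an independent standard normal, and put $S'=S_\infty+(\zeta_\infty^2-V_\infty)^{1/2}N$. The last display gives $\mathbb Ee^{\mathrm i\theta S'}=e^{-\theta^2\zeta_\infty^2/2}$. So $S'$ is centered normal with variance $\zeta_\infty^2$. Moreover,

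$$\mathbb E\big[e^{\pm S'-\zeta_\infty^2/2}\mid S_\infty,V_\infty\big]=e^{\pm S_\infty-V_\infty/2}.$$

Taking the minimum over the two signs and using (13), we obtain

$$\liminf\operatorname{Aff}(M_+,M_-)\ge\mathbb Ee^{-|S'|-\zeta_\infty^2/2}=2\bar\Phi(\zeta_\infty)>2\bar\Phi(z_\infty)=\lim\delta.$$

Hence $\varrho_n\ge(1-\eta)\tau x_\tau$ eventually. Letting $\eta\to0$ in both bounds proves (4). □

**Proof of Remark 1**

Only the upper bound involving $z_2$ needs an argument. Tune the estimator above to a fixed $z>z_2$. For the moment class, $1/g=\tau x_\tau/p$ and $B=(1/q+\eta)x_\tau$.

The error is asymptotically normal, with standard deviation $\tau B/z$ and bias at most $1/g$. Its modulus therefore exceeds $1/g+(1+\eta)\tau B$ with probability at most

$$\bar\Phi(z)+\bar\Phi\Big(z+\frac{2z}{p(1/q+\eta)}\Big)+o(1).$$

As $\eta\to0$, the second argument tends to $(2q-1)z$. The bound is thus eventually below $\delta$ for small $\eta$. Finally, let $z\downarrow z_2$. □

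**Proof of Lemma 4.2**

Let $H(y)=\omega\tanh(y/2)(\varepsilon\cosh y-1)$ and $y_0=\operatorname{arcosh}(1/\varepsilon)$. Then $H\le0$ on $[0,y_0]$, and $H$ increases strictly from $0$ to $\infty$ on $[y_0,\infty)$.

For $y>y_0$, put $h=H(y)$ and $m=h/(2(1-\omega)\sinh y)$. Then

$$\omega m(\cosh y-1)+(1-\omega)m^2\sinh^2y=\frac{2\omega h\tanh(y/2)+h^2}{4(1-\omega)}.\tag{14}$$

This expression runs continuously from $0$ to $\infty$, so we may fix $y$ at which it equals $1$. Set

$$\lambda=(\omega\sinh y+h)(m\cosh y)^{1/p},\qquad c=\omega m\cosh y\,(\cosh y-1).$$

For (7), substitute $u=\omega\sinh v$. The derivative in $v$ of

$$\frac{\omega(\cosh v-1)}{(\omega\sinh v+h)^p}$$

has the sign of $h-H(v)$. The maximum is therefore at $v=y$, where the value is $c/\lambda^p$.

For (8), use (14) and $h^2/(4(1-\omega))=(1-\omega)m^2\sinh^2y$ to get

$$1+c+\frac{h^2}{4(1-\omega)}=m\sinh y\,(\omega\sinh y+h).$$

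Dividing by $\lambda$ gives $(a-b)/(a+b)^{1/p}$ with $a=me^y/2$ and $b=me^{-y}/2$. By (14), $C_\omega(a,b)=1$, so this value is at most $\Lambda(\omega)$. □

For the remaining lower bounds, fix $a>b>0$ and let $s\to0$. Let $P_+^{a,b}$ have mass $as$ at $x$, mass $bs$ at $-x$, and the rest at $0$. Let $P_-^{a,b}$ be its reflection. Choose

$$x=\big[((a+b)s)^{1/p}+(a-b)s\big]^{-1}.$$

By Minkowski's inequality, both laws eventually belong to the moment class. Their means are

$$\pm(1+o(1))\,s^{1/q}\frac{a-b}{(a+b)^{1/p}}.\tag{15}$$

**Lemma A.2.** *Under the conditions of Theorem 4.1, with $\omega_n\to\omega$, every sequence of sequential $(\alpha,\gamma)$-private protocols run on $P_\pm^{a,b}$ satisfies*

$$\operatorname{Aff}(M_+,M_-)\ge\exp\{-(C_\omega(a,b)+o(1))nt\}.$$

*Proof.* Fix a user and a past transcript. Let $f_0,f_\pm$ be the densities of the next message for the three inputs. All bounds below are uniform in these densities.

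*Step 1: separate the disclosed part.* Put $\tilde f_\pm=\min(f_\pm,Kf_0)$ and $e_\pm=f_\pm-\tilde f_\pm$. Privacy gives $\int e_\pm\le\gamma$.

On $\{f_0>0\}$, let $u^\pm=\tilde f_\pm/f_0\in[0,K]$ and

$$v^\pm=\max\{u^\pm,\ \max(1,u^+,u^-)/K\}.$$

Then $v\in\mathcal H$. Where $f_+\ge Kf_0$, we have $v^+=u^+$. Elsewhere $\tilde f_+=f_+$. Hence

$$\int(v^+-u^+)f_0\le\frac1K\int\big[(f_0-Kf_+)_++(f_--Kf_+)_+\big]\le\frac{2\gamma}K,$$

and the same bound holds for the other sign. Also,

$$(u^+-u^-)^2\le(v^+-v^-)^2+2K(v^+-u^++v^--u^-).$$

Apply Lemma 3.1 to $v$, and use $\int u^\pm f_0\le1$ and $0\le\kappa\le K$. This gives

$$\int(u^+-u^-)^2f_0\le I+12\gamma.\tag{16}$$

*Step 2: construct a reference density.* Put

$$m_0=(1-(a+b)s)f_0+\tfrac12(a+b)s(\tilde f_++\tilde f_-),\qquad\Delta=\frac{(a-b)s(\tilde f_+-\tilde f_-)}{2m_0},$$

with $\Delta=0$ where $m_0=0$. Then $|\Delta|=O(Ks)=o(1)$. The two message densities are

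$$m_+=m_0(1+\Delta)+s(ae_++be_-),\qquad m_-=m_0(1-\Delta)+s(be_++ae_-).$$

Let $\bar m=m_0+s\sqrt{ab}\,(e_++e_-)$. Put $\rho=\int\bar m=1-O(s)$ and $m_c=\bar m/\rho$.

The function $\mathrm{kl}(x,y)=x\log(x/y)-x+y$ is non-negative, homogeneous and subadditive. It satisfies

$$\mathrm{kl}(\sqrt{ab},a)+\mathrm{kl}(\sqrt{ab},b)=(\sqrt a-\sqrt b)^2.$$

Therefore

$$\rho\,\mathrm{KL}(m_c\|m_\pm)\le\int\mathrm{kl}(\bar m,m_\pm)\le\frac{1+o(1)}2\int m_0\Delta^2+\gamma s(\sqrt a-\sqrt b)^2.$$

By (16), the first term on the right is at most $(1+o(1))(a-b)^2s^2(I+12\gamma)/8$. Since $\gamma s^2\le st=o(t)$,

$$\mathrm{KL}(m_c\|m_\pm)\le D:=(C_\omega(a,b)+o(1))t.$$

*Step 3: change measure.* The ratios $m_\pm/m_c$ lie in a fixed compact subset of $(0,\infty)$. On that set, $\log^2y\le C(y-1-\log y)$ for a constant $C$. Thus $\int m_c\log^2(m_c/m_\pm)\le CD$.

Let $M_c$ draw each message from the density $m_c$ belonging to its past. Then $\log(dM_c/dM_\pm)\le nD+N_\pm$, where $N_\pm$ are sums of martingale differences with $\mathbb E_cN_\pm^2\le CnD$. Jensen's inequality gives

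$$\operatorname{Aff}(M_+,M_-)\ge\exp\{-nD-2\sqrt{CnD}\}.$$

Since $nt\to\infty$, the lemma follows. □

**Proof of Theorem 4.1**

*Properties of $\Lambda$.* At $\omega=0$, the objective is at most $(a-b)^{1/q}\le1$, and this value is approached as $b\to0$.

At $\omega=1$, take $\sqrt a-\sqrt b=1$ and put $u=\sqrt a+\sqrt b>1$. The objective becomes $u((1+u^2)/2)^{-1/p}$. Its supremum is $L_\varepsilon$. For $p<2$ it is attained at $u^2=p/(2-p)$.

Multiplying $(a,b)$ by $r\in(0,1)$ multiplies the objective by $r^{1/q}$ and $C_\omega$ by at most $r$. So the constraint may be taken strict, and $\Lambda$ is lower semicontinuous. The same scaling shows that $C_{\omega'}\ge rC_\omega$ implies $\Lambda(\omega')\le r^{-1/q}\Lambda(\omega)$. This gives upper semicontinuity, and finiteness by comparison with an endpoint.

*Lower bound.* If $C_\omega(a,b)<1$, Lemma A.2 gives $\operatorname{Aff}(M_+,M_-)>2e^{-nt}=\delta$ eventually. Apply `Fact 3` and (15), and take the supremum over $(a,b)$.

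*Upper bound for $\omega=0$.* Here $s\sim\tau$, so Theorem 3.2 applies.

*Upper bound for $\omega=1$.* Each user publishes $X_i$ with probability $\gamma$ and a blank otherwise. Fewer than $(1-\eta)\gamma n$ values appear with probability at most $e^{-\eta^2\gamma n/2}$. This is eventually below $\delta/4$, because $\gamma/t=\omega_n/s\to\infty$. Apply `Fact 1` to the published values with $\delta'=\delta/4$, and use $t/\gamma\sim s$.

*Upper bound for $0<\omega<1$.* Take $\lambda,h,c$ from Lemma 4.2 and set

$$B=(h/\lambda)s^{-1/p},\qquad\theta=\lambda ts^{-1/q}.$$

Then $\chi=O(Ks)\to0$. Use (6), with $Z$ from Lemma 3.3. Since $W=Z$ on an independent event of probability $1-\gamma$, the kernel is $(\alpha,\gamma)$-private.

From $Is^2=8(1-\omega_n)t$ we get

$$\frac{\theta^2\sigma^2}2=\frac{h^2t}{4(1-\omega_n)},\qquad\theta^2Z^2=O(Kt)=O(K^2s^2)=o(1).$$

Consequently,

$$\mathbb Ee^{\pm\theta Z}\le1\pm\theta\,\mathbb E[X]_B+\frac{h^2t}{4(1-\omega)}+o(t).\tag{17}$$

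Let $G=X-[X]_B$. By `Fact 2`, averaging over $\xi$ gives $\mathbb Ee^{\pm\theta W}=\mathbb E[e^{\pm\theta Z}(1+F_\pm)]$, where

$$F_\pm=\pm\theta G+\sqrt{\gamma^2+\theta^2G^2}-\gamma.$$

On $\{|X|>B\}$, put $u=(s/t)\theta|G|=\lambda s^{1/p}|X|-h$. The identity $\sqrt{\omega^2+u^2}-\omega=u^2/(\sqrt{\omega^2+u^2}+\omega)$ shows that replacing $\omega$ by $\omega_n$ changes this quantity by a factor $1+o(1)$, uniformly in $u$. By (7),

$$\sqrt{\gamma^2+\theta^2G^2}-\gamma\le(1+o(1))\,ct\,|X|^p\mathbf 1\{|X|>B\}.$$

Now $\mathbb E|X|^p\mathbf 1\{|X|>B\}\le(B/(B-R))^p\to1$. Hence $\mathbb EF_\pm\le\pm\theta\,\mathbb EG+ct+o(t)$.

Also $\mathbb E|F_\pm|\le2\theta B^{1-p}\mathbb E|X|^p=O(t)$, so $\mathbb E[(e^{\pm\theta Z}-1)F_\pm]=o(t)$. Combining these bounds with (17) gives, uniformly over the class,

$$\mathbb Ee^{\pm\theta W}\le\exp\Big\{\pm\theta\mu+t\Big(c+\frac{h^2}{4(1-\omega)}+o(1)\Big)\Big\}.$$

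By Markov's inequality and $e^{-nt}=\delta/2$, the average of the messages satisfies (2) with

$$\varrho=\frac t\theta\Big(1+c+\frac{h^2}{4(1-\omega)}+o(1)\Big).$$

By (8), this is at most $(\Lambda(\omega)+o(1))s^{1/q}$. □

**Proof of Theorem 5.1**

Every protocol yields a randomized function of the raw sample. Theorem 4.1 with $\alpha=0$ and $\gamma=1$ therefore gives $\varrho_n\ge(L_\varepsilon-o(1))t^{1/q}$.

*Sufficiency.* Suppose that $Kt\to\infty$, and fix $\eta\in(0,1)$. Use the grid randomizer with

$$\mathcal G=\{0\}\cup\{\pm\eta(1+\eta)^l:0\le l\le J\},$$

where $J$ is minimal such that $B=\eta(1+\eta)^J\ge t^{-1/p}/\eta$. Then $k=O(\log(1/t))=o(K)$, so $\pi\to1$. Also $\sum_{y\in\mathcal G}|y-\mu|^p=O(1/t)=o(K)$.

For large $n$, we have $|[X]_B-\mu|\le|X-\mu|$ and $|\widetilde X-[X]_B|\le\eta(1+|X|)$. Thus

$$\mathbb E|Y-\mu|^p\le(1+\eta(2+R))^p+o(1),$$

$$|\mathbb EZ-\mu|\le B^{-\varepsilon}\,\mathbb E|X|^p\le(1+R)^p\eta^\varepsilon t^{1/q}.$$

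It follows that $\|Z-\mathbb EZ\|_p\le1+\eta(3+R)$ eventually, uniformly over the class. Apply `Fact 1` to the messages with $\delta'=\delta/2$, add the bias, and let $\eta\to0$.

*Necessity.* Suppose that $Kt\le C$ along a subsequence. Since $\varepsilon<1$, the supremum defining $\Lambda(1)$ is attained at some $a>b>0$. Fix $0<\beta<\min\{b/2,1/(4C)\}$ and $\eta\in(0,1/2)$. Put $a'=(1-\eta)a$ and $b'=(1-\eta)b$.

Run any $\alpha$-private protocol on $P_\pm^{a'-\beta,\,b'-\beta}$, with $s=t$. In the notation of Lemma A.1, define

$$u_i^0=1+\frac{\beta t\,(2-u_i^+-u_i^-)}{1-(a'+b')t}.$$

This is eventually positive, because $2\beta tK<1/2$. It is affine in $u_i$ and equals $1$ at $(1,1)$. By (9), $\prod_iu_i^{x_i}$ is a probability density with respect to $M_0$ for every $x\in\{0,+,-\}^n$. These densities define a Markov kernel.

Direct substitution gives

$$\frac{dM_+}{dM_0}=\prod_i\big[(1-(a'+b')t)u_i^0+a'tu_i^++b'tu_i^-\big],$$

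and the same formula holds for $M_-$ with $a'$ and $b'$ exchanged. Identifying atoms by their labels, we see that $M_\pm$ are the images of $(P_\pm^{a',b'})^{\otimes n}$ under this one kernel.

A Markov kernel cannot decrease $\operatorname{Aff}$. Lemma A.2, with $\alpha=0$ and $\gamma=1$, therefore gives

$$\operatorname{Aff}(M_+,M_-)\ge e^{-(1-\eta+o(1))nt}>\delta$$

eventually. Apply `Fact 3` and (15), and let $\eta\to0$. Along the subsequence,

$$\liminf\frac{\varrho_n}{t^{1/q}}\ge\frac{a-b}{(a+b-2\beta)^{1/p}}>L_\varepsilon.\qquad\square$$

**Proof of Proposition 6.1**

Enlarge $\mathcal F_i$ by the coins of users $1,\dots,i$. The conditional law of $X_i$ given the past still belongs to $\mathcal P_\phi$ almost surely. Hence (10) and Lemma 3.3 apply conditionally, with deterministic error terms.

The conditional bias of each message is therefore at most $1/g$. The martingale differences $Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]$ are bounded by $2\sqrt{2K}\,\sigma$ and have conditional variances $(1+o(1))\sigma^2$.

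If $z\to\infty$, the inequality of Freedman (1975) gives the analogue of (11) for their average. If $z$ has a finite limit, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives it along every sequence of processes, and hence uniformly. Adding the bias yields the same error bound as in Theorem 3.2. □
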